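# Multiple-Instance Classification Is Hard Even with Superpolynomially Many Hyperplanes

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether one hyperplane is consistent with a multiple-instance (MI) dataset is NP-complete. We show that, under randomized reductions, it is NP-hard to do appreciably better than memorizing the data. For every δ > 0, we construct datasets of M bags of size two, in dimension at most M^δ, for which it is hard to distinguish two cases: (i) one hyperplane classifies every bag correctly, and (ii) for every T, no function of T hyperplanes has accuracy above 1/2 + T/M^{1−δ}. Memorization achieves 1/2 + Ω(T/M), so the bound is optimal up to the factor M^δ. For bags of size k, the result extends to polynomial surfaces of degree k − 1. It follows that MI hyperplanes, and intersections of two halfspaces, cannot be learned to any inverse-polynomial advantage with any polynomial number of hyperplanes unless RP = NP. Under a quasi-polynomial version of this assumption, superpolynomially many hyperplanes also fail.

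## 1. Introduction

An assay can report that a molecule binds to a protein without revealing which of its shapes was responsible. Dietterich et al. (1997) introduced multiple-instance (MI) learning to model such observations. Each example is a *bag* of feature vectors, called *instances*, and a bag is positive exactly when it contains a positive instance.

Many MI methods search for a hyperplane that labels the instances (Andrews et al., 2003). The paper we build on, *A Theoretical and Empirical Analysis of Support Vector Machine Methods for Multiple-Instance Classification* (Anonymous), proves that deciding whether a consistent hyperplane exists is NP-complete for bags of size three. This leaves a learner several ways out. It can accept errors, classify whole bags with a set kernel (Gärtner et al., 2002), or combine many hyperplanes in a tree (Blockeel et al., 2005) or an ensemble.

Below, we prove that the problem stays hard when a learner does all of these at once, provided its individual tests have degree less than the bag size. The number of tests may exceed every fixed power of the dimension, and their outcomes may be combined in any way. We state the result, apply it to several families of MI methods, and examine its limits. The proof is in the appendix.

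## 2. Complexity and Learnability with Many Hyperplanes

We write a bag of size k as a list of k instances in ℝⁿ, and so as a point of ℝ^{kn}. Logarithms are base two.

**Definition 1.** A hyperplane (w, b) is *consistent* with an MI dataset if ⟨w, x⟩ + b ≥ 1 for some instance x of each positive bag, and ⟨w, x⟩ + b ≤ −1 for all instances x of negative bags.

**Definition 2.** A *test of degree d* is the sign, in {−1, 0, 1}, of a real polynomial of degree at most d in the kn coordinates of a bag. A *(T, d)-classifier* is an arbitrary function of T such tests. Its *accuracy* is the fraction of bags that it labels correctly.

Hardness of exact MI classification was also shown by Kundakcioglu et al. (2010) and Diochnos et al. (2012). Stronger results follow from work on intersections of two halfspaces, which become MI concepts when x is replaced by the bag {(x, 1, 0, 0), (0, 0, x, 1)} and the labels are reversed. In this way, Blum & Rivest (1992) give NP-completeness for k = 2.

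The closest earlier result is that of Khot & Saket (2011). They rule out a constant advantage over 1/2 for functions of a constant number of hyperplanes. Ghoshal & Saket (2021) obtain the same conclusion for two-term DNF targets. Bhattacharyya et al. (2018) handle polynomial tests, but require label noise. In the following theorem, neither the advantage nor the number of tests needs to be constant.

**Theorem 1.** *Fix k ≥ 2 and δ > 0. A randomized polynomial-time algorithm maps each 3-CNF formula to a dataset of M bags of size k, half of them positive, with the following properties. The instances are integer vectors. The dimension n and the bit length β of a coordinate are both at most M^δ.*

*(i) If the formula is satisfiable, then some hyperplane with w ∈ {0,1}ⁿ and b = 0 is consistent with the dataset.*

*(ii) If it is unsatisfiable, then with probability at least 0.9, for all T, every (T, k−1)-classifier has accuracy at most*

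$$\frac12+\frac{T}{M^{1-\delta}}.$$

*If the reduction may take quasi-polynomial time, the same holds with δ = (log M)^{−1/8}.*

The bound on the dimension is what makes the theorem apply to learners of every polynomial size. An argument that views T hyperplanes as a projection that loses information must stop when T reaches the dimension. Here T may be n^C for any constant C.

The accuracy of a classifier can be checked, and NP ⊆ BPP implies RP = NP. Taking T = 1 therefore gives:

**Corollary 1.** *If RP ≠ NP, then for every δ > 0, no polynomial-time method, convex or otherwise, always finds a hyperplane that correctly labels more than M/2 + M^δ of M consistent bags of size two.*

We turn to learnability. Hardness results against unrestricted hypotheses use cryptographic assumptions and a growing number of halfspaces (Daniely & Vardi, 2021; Tiegel, 2024). For two halfspaces, subexponential algorithms are known (Alman et al., 2026; Lu, 2026), while any fixed feature map that linearizes the class needs exponential dimension (Bun & Juvekar, 2026). Our result allows the learner to choose its tests after seeing the data.

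Put s = n + β. A *weak learner with budget t(s)* samples from an arbitrary distribution on bags that has a consistent hyperplane. In time t(s), it outputs at most t(s) tests and a circuit that combines their outcomes. With probability at least 2/3, the result has accuracy at least 1/2 + 1/t(s) on the distribution.

**Proposition 1.** *Consider bags of a fixed size k ≥ 2 and tests of degree k − 1. If RP ≠ NP, no weak learner has polynomial budget. If NP has no randomized quasi-polynomial-time algorithms, none has budget $s^{(\log s)^{1/8}}$. Both statements also hold for learning an intersection of two halfspaces with linear tests.*

*Proof.* Run the learner, within its budget, on the uniform distribution over the bags of Theorem 1. Accept if the output has accuracy at least 1/2 + 1/t(s). A satisfiable formula is accepted with probability at least 2/3. An unsatisfiable formula is accepted with probability at most 0.1, provided t(s)² < M^{1−δ}.

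Since s ≤ 2M^δ, this inequality holds for polynomial t when δ is small enough. In the second case, log t(s) = O((log M)^{63/64}), so it holds again. Finally, the bags of size two that a hyperplane labels negative form an intersection of two halfspaces in ℝ^{2n}. ∎

## 3. Theoretical Analysis of MI Approaches

Proposition 1 applies to a method as soon as its predictions can be written in terms of low-degree tests.

**Instance-based SVMs.** A hyperplane applied to each instance uses k linear tests. Linear MI-SVM and mi-SVM (Andrews et al., 2003) are thus covered at k = 2, whatever polynomial-time procedure trains them. Their versions with a quadratic kernel are covered at k = 3.

**Set kernels.** Consider a set kernel built from a polynomial instance kernel of degree d, either unnormalized or normalized by bag size. Its decision is one test of degree d, so it is covered at k = d + 1.

**Trees, ensembles and networks.** Decision trees with linear splits, axis-parallel rectangles and boosted hyperplanes are functions of linear tests. So is a network of any depth whose inputs feed only a first layer of threshold units. All are covered at k = 2, at every polynomial size.

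## 4. Limits of the Result

**Effect of Classifier Size.** Theorem 1 is essentially tight for every T. Given a consistent dataset and an even T ≤ 2M, choose a linear function that takes different values on different bags. Isolate T/2 bags with two thresholds each, and give the remaining bags their majority label. The accuracy is at least 1/2 + T/(4M).

**Effect of Margin.** Our datasets have exponentially small geometric margin, and no version of the theorem can have margin 1/poly(n). Suppose the instances lie in [−1, 1]ⁿ and the margin is γ. Bags with opposite labels then differ by at least 2γ/√n in some coordinate, so a fixed grid of O(kn^{3/2}/γ) hyperplanes separates them all.

**Other Observations.** Our reduction is randomized, unlike the reductions for exact consistency. The theorem does not cover RBF kernels, ReLU networks, or tests of degree k or more.

## 5. Conclusion

We have shown that a perfectly consistent hyperplane gives an efficient learner almost no benefit over memorization, even for bags of size two, when its classifier is built from hyperplanes. Bags of size k give the same conclusion for surfaces of degree k − 1. It remains open whether bags of size two suffice for every fixed degree at these classifier sizes, and whether constant-size bags are hard for unrestricted hypotheses.

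## References

Alman, J., Patel, S., and Servedio, R. Learning functions of halfspaces. In *STOC*, 2026.

Ambainis, A. Polynomial degree vs. quantum query complexity. *J. Comput. Syst. Sci.*, 72(2), 2006.

Andrews, S., Tsochantaridis, I., and Hofmann, T. Support vector machines for multiple-instance learning. In *NIPS 15*, 2003.

Anonymous. A theoretical and empirical analysis of support vector machine methods for multiple-instance classification. Manuscript submitted to ICML.

Arora, S., Babai, L., Stern, J., and Sweedyk, Z. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.*, 54(2), 1997.

Bhattacharyya, A., Ghoshal, S., and Saket, R. Hardness of learning noisy halfspaces using polynomial thresholds. In *COLT*, 2018.

Blockeel, H., Page, D., and Srinivasan, A. Multi-instance tree learning. In *ICML*, 2005.

Blum, A. and Rivest, R. Training a 3-node neural network is NP-complete. *Neural Networks*, 5(1), 1992.

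Bun, M. and Juvekar, M. UPP^cc is not closed under intersection. arXiv:2610.37634, 2026.

Daniely, A. and Vardi, G. From local pseudorandom generators to hardness of learning. In *COLT*, 2021.

Dietterich, T., Lathrop, R., and Lozano-Pérez, T. Solving the multiple instance problem with axis-parallel rectangles. *Artificial Intelligence*, 89, 1997.

Dinur, I., Fischer, E., Kindler, G., Raz, R., and Safra, S. PCP characterizations of NP: Toward a polynomially-small error-probability. *Computational Complexity*, 20(3), 2011.

Diochnos, D., Sloan, R., and Turán, Gy. On multiple-instance learning of halfspaces. *Inf. Process. Lett.*, 112(23), 2012.

Gärtner, T., Flach, P., Kowalczyk, A., and Smola, A. Multi-instance kernels. In *ICML*, 2002.

Ghoshal, S. and Saket, R. Hardness of learning DNFs using halfspaces. In *STOC*, 2021.

Khot, S. and Saket, R. On the hardness of learning intersections of two halfspaces. *J. Comput. Syst. Sci.*, 77(1), 2011.

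Kundakcioglu, O., Seref, O., and Pardalos, P. Multiple instance learning via margin maximization. *Applied Numerical Mathematics*, 60(4), 2010.

Littlestone, N. and Warmuth, M. Relating data compression and learnability. Manuscript, 1986.

Lu, S. Learning intersections of two halfspaces. arXiv:2612.19653, 2026.

Munteanu, A., Omlor, S., and Phillips, J. Hardness of high-dimensional linear classification. arXiv:2603.19061, 2026.

Nisan, N. and Wigderson, A. On rank vs. communication complexity. *Combinatorica*, 15(4), 1995.

O'Donnell, R., Wright, J., Zhao, Y., Sun, X., and Tan, L.-Y. A composition theorem for parity kill number. In *CCC*, 2014.

Tiegel, S. Improved hardness results for learning intersections of halfspaces. In *COLT*, 2024.

Zuckerman, D. On unapproximable versions of NP-complete problems. *SIAM J. Comput.*, 25(6), 1996.

## Appendix: Proof of Theorem 1

The dataset consists of pairs of nearly identical bags with opposite labels. A test separates a pair only by passing very close to its midpoint. We choose the midpoints so that, when the formula is unsatisfiable, no test separates many pairs.

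The midpoints come from a recursive construction of depth h. Each level doubles the exponent in our bound on the dimension, but triples the exponent in the probability that a given test separates a pair. This lets the number of pairs exceed every power of the dimension.

Several ingredients are borrowed. Close pairs are a standard device (see Munteanu et al., 2026). Decoding linear functionals into lists of labels is in the spirit of Arora et al. (1997), and sampling tuples of constraints follows Zuckerman (1996). The recursive gate is that of Ambainis (2006). O'Donnell et al. (2014) used the gap between its degree and its certificate size, following the recursive method of Nisan & Wigderson (1995). The main new step, in Lemmas 2 and 3, is to make this gap work against arbitrary linear functionals.

### A. Constraints and Features

We use the following low-error PCP theorem.

**Theorem 2** (Dinur et al., 2011). *There are constants q and α > 0 and a polynomial-time reduction from 3SAT to systems of m constraints, each on at most q variables over an alphabet Σ with log|Σ| = Θ(√log m), such that:*

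- *a satisfiable formula gives a satisfiable system;*
- *an unsatisfiable formula gives a system in which every assignment satisfies at most a fraction |Σ|^{−α} of the constraints.*

By padding, we may assume that m is sufficiently large. We may also assume that every variable occurs in a constraint. Let h ≥ 1 be an integer with D := 2^h ≤ (log m)^{1/3}, and set

$$\theta=|\Sigma|^{-\alpha/2},\quad R=\lfloor|\Sigma|^{\alpha/(2q)}\rfloor,\quad r=\lfloor\sqrt R\rfloor,\quad \kappa=\lceil\log k\rceil,\quad L=3\kappa D.$$

Implied constants may depend on k, but not on h.

**Windows.** A *window* is the set of variables of t = ⌈log m / log(1/θ)⌉ independent uniformly random constraints. It has at most |Σ|^{qt} = m^{O(1)} assignments. Draw m² windows independently.

Fix a set of at most θm constraints. A window is drawn entirely from this set with probability at most θ^t ≤ 1/m. The probability that 8m or more windows are so drawn is at most (e/8)^{8m} ≤ 2^{−8m}. By a union bound, the following holds with probability at least 1 − 2^{−7m}:

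(W) For every set of at most θm constraints, at most 8m windows are drawn entirely from that set.

From now on the windows are fixed.

**Features.** A *block* is a window or the variable set of a single constraint. Let 𝒜_j be the span of the real functions of the assignment z that depend only on a union of at most j blocks. These spaces are nested and contain the constant function 1, and 𝒜_i𝒜_j ⊆ 𝒜_{i+j}.

Fix c₀ ∈ Σ. A basis of 𝒜_j consists of the *monomials* ∏_{x∈U} 1[z_x = c_x], where U lies in a union of at most j blocks and every c_x ≠ c₀. Our instance space is 𝒜_{L+1} with this basis, so n = m^{O(D)}.

By Möbius inversion, the coefficient of a monomial in a function f is a signed sum of 2^{|U|} ≤ n values of f. A {0,1}-valued member of 𝒜_{L+1} therefore has integer coordinates of absolute value at most n, computable from at most n² of its values.

Let ℐ ⊆ 𝒜_{L+1} be the span of the functions 1[z violates C]·μ, where C is a constraint and μ is a monomial of 𝒜_L.

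**Trees.** A random *leaf* consists of three uniformly random objects:

- a window W from our list;
- a coloring χ of the assignments of W with colors in [r];
- a sign vector g ∈ {−1, 1}^r.

The leaf gives z the color χ(z|_W), and computes the function g(χ(z|_W)) ∈ 𝒜₁.

A random *tree* of depth 0 is a leaf. A tree of depth ℓ + 1 has four independent subtrees of depth ℓ, computing X₁, …, X₄, and it computes

$$F=X_1\frac{X_2-X_4}{2}+X_3\frac{X_2+X_4}{2}=X_2\frac{X_1+X_3}{2}+X_4\frac{X_3-X_1}{2}.\tag{1}$$

In each expression, one fraction is zero and the other is ±1. So F takes values ±1, and the squares of the two fractions sum to 1.

At depth ℓ, F is a multilinear polynomial of degree at most 2^ℓ in its leaves, so F ∈ 𝒜_{2^ℓ}. For a set Λ of leaves, let ∂_ΛF be the formal mixed derivative of this polynomial with respect to Λ, evaluated at the leaf functions. It lies in 𝒜_{2^ℓ}, does not involve the leaves in Λ, and is zero if |Λ| > 2^ℓ.

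### B. Linear Functionals

In Sections B and D we assume that the formula is unsatisfiable and that (W) holds. In Lemmas 1–3, v is a fixed linear functional on 𝒜_{L+1} that vanishes on ℐ.

**Lemma 1.** *Let u ∈ 𝒜_{L−3} satisfy v(u) ≠ 0, and fix a color ρ. With probability at least 1 − 9/m over a leaf, there is a p ∈ 𝒜₂, supported on assignments of color ρ, with v(up) ≠ 0.*

*Proof.* Give each variable x the list

$$\Gamma_x=\{c\in\Sigma:\ v(u\,p\,1[z_x=c])\ne0\text{ for some }p\in\mathcal A_1\}.$$

Consider a constraint C. The indicators 1_τ of the assignments τ to its variables sum to 1, so v(u1_τ) ≠ 0 for some τ. This τ satisfies C, since otherwise u1_τ ∈ ℐ. Taking p = 1_τ shows that τ_x ∈ Γ_x for every variable x of C.

Call C *short* if all its variables have lists of size at most R. An assignment drawn uniformly from the lists satisfies each short constraint with probability at least R^{−q}. The fraction of short constraints is therefore at most R^q|Σ|^{−α} ≤ θ. By (W), with probability at least 1 − 8/m the leaf's window contains a variable x with |Γ_x| > R.

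For each c ∈ Γ_x, expand 1[z_x = c] as a sum of indicators of assignments to the window. This gives an assignment σ_c with value c at x, and a function p_c ∈ 𝒜₁, such that v(u p_c 1_{σ_c}) ≠ 0. The σ_c are distinct and do not depend on χ. The probability that none has color ρ is at most (1 − 1/r)^R ≤ exp(−√R) ≤ 1/m. If σ_c has color ρ, take p = p_c1_{σ_c}. ∎

**Definition 3.** Fix a color ρ and a tree of depth ℓ computing F. A *witness at u* is a pair (Λ, p), where Λ is a nonempty set of leaves and p ∈ 𝒜_{2^{ℓ+1}}, such that:

- p is supported on assignments that receive color ρ from every leaf in Λ;
- v(u p ∂_ΛF) ≠ 0.

The tree is *live at u* if it has a witness at u, and *dead at u* otherwise.

**Lemma 2.** *Fix a color. If ℓ ≤ h, u ∈ 𝒜_{L−3·2^ℓ} and v(u) ≠ 0, then a random tree of depth ℓ is dead at u with probability at most $(23/m)^{3^\ell}$.*

*Proof.* We prove the bound π_ℓ, where π₀ = 9/m and π_{ℓ+1} = 6π_ℓ³. This suffices because $\sqrt6\,\pi_\ell=(9\sqrt6/m)^{3^\ell}$. Lemma 1 is the case ℓ = 0.

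For the inductive step, put d = 2^ℓ and π = π_ℓ, and let u ∈ 𝒜_{L−6d}. The induction hypothesis applies to a subtree at any u′ ∈ 𝒜_{L−3d} that satisfies v(u′) ≠ 0 and is chosen independently of that subtree. In each of three exhaustive cases, we bound the probability that the case occurs and the whole tree is dead at u.

*Case 1: subtrees 2 and 4 are both dead at u.* This has probability at most π². Condition on these two subtrees, and write F = X₁A + X₃B as in (1). Since A² + B² = 1, one of v(uA²) and v(uB²) is nonzero.

Suppose v(uA²) ≠ 0, and note that uA² ∈ 𝒜_{L−4d}. If subtree 1 has a witness (Λ, p) at uA², then (Λ, pA) is a witness for the whole tree at u, because ∂_ΛF = A∂_ΛX₁ and pA ∈ 𝒜_{3d}. So subtree 1 must be dead at uA², which has conditional probability at most π. If instead v(uA²) = 0, use B and subtree 3. This case contributes at most π³.

*Case 2: subtrees 1 and 3 are both dead at u.* The second expression in (1) gives the same bound π³.

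*Case 3: some subtrees i ∈ {1, 3} and j ∈ {2, 4} are live at u.* For each subtree a that is live at u, choose a witness (Λ_a, p_a) as a function of that subtree alone, and put

$$u_a=u\,p_a\,\partial_{\Lambda_a}X_a\in\mathcal A_{L-3d}.$$

Then v(u_a) ≠ 0. Suppose a subtree a′ of parity opposite to a has a witness (Λ, p) at u_a. By (1),

$$\partial_{\Lambda_a\cup\Lambda}F=\pm\tfrac12\,\partial_{\Lambda_a}X_a\,\partial_\Lambda X_{a'},$$

so (Λ_a ∪ Λ, p_a p) is a witness for the whole tree at u.

Let i′ and j′ be the other odd and even indices. If the whole tree is dead at u, then j is dead at u_i, j′ is dead at u_i, and i′ is dead at u_j. Reveal the subtrees in the order i, j, j′, i′. Each of the three events has conditional probability at most π. There are four choices of (i, j), so this case contributes at most 4π³. ∎

Lemma 2 gives a nonzero derivative for each color. The random signs turn these derivatives into independent chances for v to be nonzero. Put $\eta=m^{-3^h/2}$.

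**Lemma 3.** *Let u ∈ 𝒜_{L−3D} satisfy v(u) ≠ 0, and fix ε ∈ {−1, 1}. With probability at least 1 − η over a tree of depth h, there is a p ∈ 𝒜_{2D} with v(up(1 + εF)) ≠ 0.*

*Proof.* Except with probability $r(23/m)^{3^h}$, the tree is live at u for every color. The tree has D² leaves, so there are at most K = D^{2D} nonempty sets of at most D leaves. One of these sets then occurs in witnesses for at least r/K colors.

Fix a nonempty set Λ of at most D leaves. Condition on everything except the sign vectors g_λ for λ ∈ Λ. This determines the colors ρ that have a witness of the form (Λ, p_ρ), and we fix one p_ρ for each.

On the support of p_ρ, each leaf λ ∈ Λ has the constant value g_λ(ρ). Hence v(up_ρ(1 + εF)) is a multilinear polynomial in the signs (g_λ(ρ))_{λ∈Λ}. Its top coefficient is εv(up_ρ∂_ΛF) ≠ 0, so it is nonzero with probability at least 2^{−D}. Different colors use independent signs.

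A union bound over Λ shows that the failure probability is at most

$$r(23/m)^{3^h}+K\exp\!\left(-\frac{r}{K2^D}\right).$$

We have r = 2^{Θ(√log m)}, K2^D = 2^{o(√log m)} and 3^h ≤ log m. So each term is at most η/2 for large m. ∎

Fix distinct sign patterns ε¹, …, ε^k ∈ {−1, 1}^κ. A random *selector* is obtained from κ independent trees of depth h, computing F₁, …, F_κ, by setting

$$E_a=\prod_{i=1}^{\kappa}\frac{1+\varepsilon^a_iF_i}{2}\in\mathcal A_{\kappa D}\qquad(a\in[k]).$$

These functions are {0,1}-valued, and at most one of them is nonzero at any assignment.

**Lemma 4.** *Let v be any linear functional on 𝒜_{L+1} with v(1) ≠ 0, and let a ∈ [k]. Then v vanishes on ℐ + E_a𝒜_{2κD} with probability at most κη.*

*Proof.* We may assume that v vanishes on ℐ. Start from u₀ = 1 and apply Lemma 3 to the κ trees in turn. Except with probability κη, we obtain p_i ∈ 𝒜_{2D} and

$$u_i=u_{i-1}\,p_i\,(1+\varepsilon_i^aF_i)/2\in\mathcal A_{3iD}$$

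with v(u_i) ≠ 0 for every i. The last of these lies in E_a𝒜_{2κD}. ∎

### C. The Dataset

Put $S=\lceil m^{3^h/5}\rceil$ and Q = 2kS². We create S pairs of bags from independent samples, so M = 2S.

**Samples.** To draw a sample, first draw k − 1 independent selectors (E_{j,a})_{a∈[k]}, for j ∈ [k−1]. Define subspaces of ℝ^{kn} by

$$V_j=\bigoplus_{a=1}^k\left(\mathcal I+E_{j,a}\mathcal A_{2\kappa D}\right),\qquad V=V_1+\dots+V_{k-1}.$$

Component a of V is spanned by the generators of ℐ and the functions E_{j,a}μ, where j ∈ [k−1] and μ is a monomial of 𝒜_{2κD}. Let y_a be a combination of these {0,1}-valued functions, with independent uniform coefficients from [Q]. The sample is the integer vector y = (y₁, …, y_k) ∈ V.

**Bags.** Let **1** ∈ ℝ^{kn} be the vector whose k components all equal the constant function 1. Let ψ(y) ∈ ℤ^ν list all products of at most k − 1 coordinates of y, including the empty product. Then ν ≤ (kn + 1)^{k−1}, and polynomials of degree at most k − 1 correspond to linear functionals on ℝ^ν. Define integer vectors ψ_i(y) by

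$$\psi(y+\zeta\mathbf 1)=\sum_{i=0}^{k-1}\zeta^i\psi_i(y).$$

After drawing all S samples, let G be the largest absolute value of an entry of any of their vectors ψ_i(y). Put H = kν·ν!·G^ν. Each sample y gives

$$\text{a positive bag }-Hy+\mathbf 1\qquad\text{and a negative bag }-Hy-\mathbf 1.$$

**Proof of (i).** Let z* satisfy all constraints, and let w ∈ {0,1}ⁿ list the values of the basis monomials at z*. Then ⟨w, f⟩ = f(z*) for every f ∈ 𝒜_{L+1}.

Each y_a(z*) is nonnegative, so every instance of a negative bag has value at most −1. Each of the k − 1 selectors is nonzero at z* for at most one index a. Hence some a ∈ [k] has E_{j,a}(z*) = 0 for all j. Since ℐ also vanishes at z*, we have y_a(z*) = 0. Instance a of the positive bag therefore has value 1. ∎

### D. Polynomial Tests

**Lemma 5.** *Fix a polynomial P of degree at most k − 1 on ℝ^{kn}. With probability at least 1 − S^{−2} over a sample y, either P(y) ≠ 0 or P vanishes on the whole line y + ℝ**1**.*

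*Proof.* A linear functional that is nonzero at **1** is nonzero at the constant function in one of the k components. By Lemma 4, a fixed such functional vanishes on V_j with probability at most κη.

Put V₀ = ℝ**1**. For 1 ≤ d ≤ k − 1, let Φ_d be the symmetric d-linear form of the degree-d part of P. Call a pattern (j₁, …, j_d) ∈ {0, …, k−1}^d *active* if Φ_d does not vanish on V_{j₁} × … × V_{j_d}.

Consider a pattern, a position where it has a 0, and an index j ≥ 1 that it does not contain. We bound the probability that the pattern is active but becomes inactive when this 0 is replaced by j. Condition on all selectors except the j-th. If the pattern is active, we can fix the other arguments of Φ_d to obtain a functional that is nonzero at **1**. So the probability is at most κη. There are at most k^{k+2} such events, and we suppose that none occurs.

An active pattern that contains a 0 uses at most k − 2 positive indices, so an unused index is available. We can therefore replace its zeros one at a time while keeping it active. Consequently, if Φ_d is nonzero on V + V₀, it is nonzero on V. A polynomial vanishes on a subspace exactly when its constant term and all its forms Φ_d do. Thus P either vanishes on V + V₀ or is not identically zero on V.

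In the first case, P vanishes on y + ℝ**1**. In the second, the Schwartz–Zippel lemma gives Pr[P(y) = 0] ≤ (k−1)/Q. The total failure probability is at most k^{k+2}κη + (k−1)/Q, which is at most S^{−2} for large m. ∎

It remains to handle all polynomials at once, including those that only nearly vanish at a sample. We use a compression argument in the style of Littlestone & Warmuth (1986). A test *separates* a pair if it takes different values on the two bags.

**Lemma 6.** *With probability at least 1 − 1/S, every test of degree k − 1 separates at most 2ν² pairs.*

*Proof.* Call y *critical* for a subspace U ⊆ ℝ^ν if ψ₀(y) ∈ U and ψ_i(y) ∉ U for some i.

First fix U. A sample has finitely many possible values, so some linear functional vanishes on U and on none of the possible vectors ψ_i(y) outside U. Applying Lemma 5 to the corresponding polynomial shows that a sample is critical for U with probability at most S^{−2}.

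There are at most S^ν nonempty sets of at most ν sample indices. Fix one, condition on its samples, and let U be the span of their vectors ψ₀(y). The probability that ν + 1 other samples are critical for U is at most S^{ν+1}S^{−2(ν+1)}. So, with probability at least 1 − 1/S:

(∗) Every nonzero subspace spanned by vectors ψ₀(y) of the samples has at most 2ν critical samples.

Assume (∗), and consider a test with polynomial P̃. Put P(y) = P̃(−Hy), and regard P also as a functional on ℝ^ν. If the test separates the pair of y, then P(y + ζ**1**) is a nonconstant polynomial in ζ with a root in [−1/H, 1/H]. Hence

$$|P(y)|\le\frac{k-1}{H}\,A(y),\qquad\text{where } A(y):=\max_{i\ge1}|\langle P,\psi_i(y)\rangle|>0.\tag{2}$$

List the separated samples as y¹, y², … in nondecreasing order of A. Let U_l be the span of ψ₀(y¹), …, ψ₀(y^l). We claim that y^l is critical for U_l.

Suppose not. Then the vector ψ_i(y^l) that attains A(y^l) is a combination of at most ν linearly independent vectors ψ₀(y^{l′}) with l′ ≤ l. All entries involved are integers of absolute value at most G. By Cramer's rule, the coefficients have absolute value at most ν!G^ν. Then (2) gives

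$$A(y^l)\le\nu\cdot\nu!\,G^\nu\cdot\frac{k-1}{H}\,A(y^l)<A(y^l),$$

a contradiction.

The nested nonzero subspaces U_l take at most ν distinct values. By (∗), each has at most 2ν critical samples, so the list has at most 2ν² members. ∎

**Proof of (ii).** Property (W) and the conclusion of Lemma 6 both hold with probability at least 1 − 2^{−7m} − 1/S ≥ 0.9. In that event, any T tests separate at most 2ν²T pairs in total. In every other pair, the classifier gives both bags the same label and makes exactly one error. Its accuracy is therefore at most

$$\frac{S+2\nu^2T}{2S}=\frac12+\frac{2\nu^2T}{M}.$$

**Parameters.** We have log G = O(3^h log m), so log H = m^{O(D)}. Hence there is a constant c, depending only on k, such that n, β and 2ν² are all at most $m^{c2^h}$. The reduction takes time M·m^{O(D)}. Since $M\ge m^{3^h/5}$, the three quantities are at most M^δ whenever

$$\delta\ge5c\,(2/3)^h.$$

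For fixed δ, a constant h suffices, and the reduction takes polynomial time.

For the last statement of the theorem, take the largest h with 2^h ≤ (log m)^{1/3}. The time is then quasi-polynomial, log M = O((log m)^{1.53}), and (2/3)^h = O((log m)^{−0.194}). Since 0.194/1.53 > 1/8, the choice δ = (log M)^{−1/8} satisfies the inequality for large m. This completes the proof of Theorem 1. ∎
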